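# The limits of aggregation between assets for estimating volatility persistence in a log-normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ assets with dynamics

$$\mathrm dY^i_t=\exp(X^i_t/2)\,\mathrm dB^i_t,\qquad X_t=\mu+\Sigma^{1/2}W^H_t,$$

where $B$ is a standard Brownian motion in $\mathbb R^m$ and $W^H$ is an independent fractional Brownian motion in $\mathbb R^m$. The parameter of interest is $H$. The matrix $\Sigma$ is a nuisance parameter, bounded below and with bounded diagonal, but otherwise arbitrary. Each price is observed at $n\ge m$ equidistant dates in a fixed interval. For $1/2<H<1$, we show that the minimax rate is $m^{-1/2}n^{-1/(4H+2)}$ as long as $m\le N=n^{1/(2H+1)}$, and that beyond this point it is exactly

$$(mn^2)^{-1/(4H+3)}\{1+\log(m/N)\}^{-(4H+1)/(8H+6)}.$$

The slowdown disappears if $\Sigma$ is known up to a scalar factor. The lower bound holds for every $H\in(0,1)$. So does the upper bound if $X$ is replaced by its mean on each sampling interval.

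*MSC:* 60G22; 62C20; 62H25; 62M09; 62P05

*Keywords:* Stochastic volatility; Fractional Brownian motion; Panel data; Minimax rates; Factor models; Random matrices

## 1. Introduction

### 1.1. Volatility persistence and aggregation

Rosenbaum [19] obtained the rate $n^{-1/(4H+2)}$ for estimating the Hurst parameter $H>1/2$ of a latent volatility from $n$ prices. The same rate is optimal for a fractional Brownian motion in additive noise; see Gloter and Hoffmann [10] and Szymanski [20]. Chong, Hoffmann, Liu, Rosenbaum and Szymanski [4] proved that it is also the minimax rate for log-normal rough volatility.

This rate is slow, and the appendix of [19] suggests enlarging the sample by aggregation between assets. Empirical studies now cover thousands of stocks [3, 16], and a common $H$ is sometimes imposed for this very purpose [6]. However, volatilities move together. Herskovic, Kelly, Lustig and Van Nieuwerburgh [13] find a strong factor structure even in the volatilities of residual returns, although these returns are nearly uncorrelated. We ask how much aggregation can improve the rate when the dependence between the volatilities is unknown.

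### 1.2. A panel of fractional volatilities

Let $B$ be a standard Brownian motion in $\mathbb R^m$. Let $W^H$ be a vector of $m$ independent standard fractional Brownian motions, independent of $B$. For $t\in[0,1]$ and $i\le m$, set

$$Y^i_t=\int_0^t\sigma^i_s\,\mathrm dB^i_s,\qquad(\sigma^i_t)^2=\exp(X^i_t),\qquad X_t=\mu+\Sigma^{1/2}W^H_t.\tag{1}$$

Each asset follows the log-normal model of [4], which is that of Comte and Renault [5] without mean reversion. The nuisance parameters are $\mu\in\mathbb R^m$ and

$$\Sigma\in\mathcal S=\{\Sigma:\ \Sigma\succeq\kappa I,\ \max_i\Sigma_{ii}\le1\},$$

where $\kappa\in(0,1)$ is fixed and $\succeq$ is the order of symmetric matrices. Thus every volatility has a shock of its own, of non-vanishing size. Nothing is assumed on the number of common factors.

We also consider the *stepwise model*, in which $X_t$ is replaced in $\sigma_t$ by its mean over the sampling interval containing $t$.

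### 1.3. Statistical model and results

We observe $Y_{l/n}$, $l=0,\dots,n$. Throughout, $n\to\infty$ along powers of two and $m=m_n$ is any sequence with $1\le m\le n$. Put $N=n^{1/(2H+1)}$ and, for $m\ge N$,

$$L=1+\log(m/N),\qquad K=(mn^2/L)^{1/(4H+3)}.$$

Define

$$v(H)=\begin{cases}(mN)^{-1/2}=m^{-1/2}n^{-1/(4H+2)}&\text{if }m\le N,\\[2pt] K^{-1}L^{-1/2}=(mn^2)^{-1/(4H+3)}L^{-(4H+1)/(8H+6)}&\text{if }m\ge N.\end{cases}$$

**Theorem 1.** *Let $\mathcal H$ be a compact subset of $(1/2,1)$ in model (1), or of $(0,1)$ in the stepwise model. For the estimator $\widehat H$ of Section 2.2, the sequence $v(H)^{-1}(\widehat H-H)$ is bounded in probability, uniformly over $H\in\mathcal H$, $\mu\in\mathbb R^m$ and $\Sigma\in\mathcal S$.*

This rate cannot be improved, even in its logarithmic factor.

**Theorem 2.** *In both models, for every $H_0\in(0,1)$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_F\ \sup_{|H-H_0|\le v(H_0)}\ \sup_{\mu\in\mathbb R^m,\,\Sigma\in\mathcal S}\mathbb P\big[|F-H|\ge c\,v(H)\big]\ge\tfrac13,$$

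*where $F$ ranges over all estimators.*

### 1.4. Discussion

• The first $N$ assets are worth as much as independent copies, whatever $\Sigma\in\mathcal S$. After that, and ignoring the logarithm, halving the error takes $2^{4H+3}$ times more assets instead of four times more. For $n=2^{16}$ and $H=0.7$, values used in the simulations of [19], $N$ is about $100$ and $2^{4H+3}$ is about $56$.

• The slowdown is due to the ignorance of $\Sigma$, as the next result shows. Its proof is in the Appendix.

**Proposition 1** (*Known correlation*). *In the setting of Theorem 1, suppose that $\Sigma$ is known up to a scalar factor. Then the rate $m^{-1/2}n^{-1/(4H+2)}$ is achievable for all $m\le n$. It is optimal when $\Sigma$ is an unknown multiple of $I$.*

• For $m=1$ we recover the rate of [4, 19]. To our knowledge, no minimax rate was available for a growing panel. Dugo, Giorgio and Pigato [7] study multivariate rough volatility in fixed dimension. Abry, Boniece, Didier and Wendt [1] estimate the exponents of a few fractional signals in high-dimensional noise.

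• Two earlier ideas enter the lower bound. Gloter and Hoffmann [9, 10] compensate a change of parameter by moving the latent path. Franks, Oliveira, Ramachandran and Walter [8] use a random nuisance covariance, built from a low-rank projection, to limit the number of useful rows of a noiseless Gaussian matrix. Here we move the paths of about $KL$ hidden factors so as to preserve a conditional covariance on a hyperbolic set of pairs of frequencies. Using factors of two different strengths gives the exact logarithm.

• Theorem 2 applies to every model containing (1), for instance one with unknown link functions and kernels as in [19], or with correlated prices. Theorem 1 uses the exponential link and the independence of the $B^i$. We claim no upper bound for $H\le1/2$ in model (1), and we do not treat $m>n$.

### 1.5. Organization of the paper

Section 2 constructs the estimator and Section 3 states the intermediate results. Those for the upper bound are proved in Sections 4 and 5, and Theorem 1 follows in Section 6. Section 7 proves Theorem 2. The Appendix contains the proof of Proposition 1 and a series expansion.

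## 2. Estimation strategy

### 2.1. Weighted energy levels

For $t\in[(l-1)/n,l/n)$, let

$$U^i(t)=\log(Y^i_{l/n}-Y^i_{(l-1)/n})^2=\log\int_{(l-1)/n}^{l/n}(\sigma^i_s)^2\,\mathrm ds+\varepsilon^i_l.\tag{2}$$

The $\varepsilon^i_l$ are independent of each other and of $W^H$. They have variance $\pi^2/2$ and the log-concave density $\varphi(x)=(2\pi)^{-1/2}\exp\{(x-e^x)/2\}$.

Let $\psi$ vanish outside $[0,1)$ and equal $(-1)^{s(j)}$ on $[j/16,(j+1)/16)$, where $s(j)$ is the sum of the binary digits of $j$. It is orthogonal to the polynomials of degree at most three. A *level* is a power of two $M\in[n^{1/3},n/16]$. The functions $\psi_{M,b}(t)=\sqrt M\psi(Mt-b)$, $b\in\mathbb Z$, are orthonormal, because each level involves its own generation of Haar functions. Set

$$d_{M,b}=\frac{\sqrt{2n}}\pi\int\psi_{M,b}(t)U(t)\,\mathrm dt\in\mathbb R^m.$$

By self-similarity, the same transform of one fractional Brownian motion has variance

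$$\alpha_M=c_H\,nM^{-2H-1},$$

with $c_H$ positive and continuous in $H$. The covariance of $d_{M,b}$ will be close to $\mathcal C_M=I+\alpha_M\Sigma$.

We use three windows $[a/4-1/8,\,a/4]$, $a=1,2,3$. Let $D_{a,M}$ be the $m\times(M/8)$ matrix whose columns are the $d_{M,b}$ with $\psi_{M,b}$ supported in window $a$. For a symmetric matrix $\Omega$, the weighted energy is

$$Q_M(\Omega)=\frac8M\operatorname{tr}(D_{3,M}^\top\Omega D_{3,M})-\operatorname{tr}\Omega.$$

A *system of weights* is a family of symmetric matrices $\Omega_M$, computed from the first two windows and indexed by a deterministic set of levels $M\le n/32$. It defines

$$T=\sum_MQ_M(\Omega_M),\qquad T'=\sum_MQ_{2M}(\Omega_M),$$

and the estimator

$$-\tfrac12-\tfrac12\log_2(T'/T).\tag{3}$$

Whenever a formula is undefined, we assign it an arbitrary fixed value.

The following heuristic explains the exponent. With $r$ equally strong factors and $\Omega=I$, the squared relative error at level $M$ is about $1/(rM)+1/(mM\alpha_M^2)$. The factors can be learnt and removed when $r\ll M$. Taking $r=M$ and balancing the two terms gives $M^{4H+3}=mn^2$.

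### 2.2. Construction of an estimator

For an $m\times k$ matrix $P$ with orthonormal columns, define the whitening weight

$$\Omega_M[P]=P\Big(I_k+\frac8MP^\top D_{2,M}D_{2,M}^\top P\Big)^{-1}P^\top.$$

We first compute a pilot estimator by (3), using the lowest level and the weight $\operatorname{diag}(1,0,\dots,0)$. Let $H'$ be the point closest to it in a fixed maximal $(1/\log n)$-separated subset of $\mathcal H$. We evaluate $N,L,K$ at $H'$ and round $K$ down to a power of two. The constants $C_0$ and $c_*$ below depend only on $\kappa$ and $\mathcal H$, and are fixed in Section 6.

**Case A: $m\le C_0N$.** Use the level $M\in(N/2,N]$ and the weight $\Omega_M[P]$, where $P$ consists of the first $\min(m,\lfloor M/288\rfloor)$ coordinate vectors.

**Case B: $m>C_0N$.** We form two systems.

*System B1.* Put $j_0=\lfloor\frac12\log_2(K/N)\rfloor$. For $j_0<j\le2j_0$, let

$$\lambda_j=2^{-j}K,\qquad M_j=2^jK,\qquad k_j=\lambda_j/8.$$

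Let $P_j$ be an orthonormal basis of the range of $D_{1,\lambda_j}$, which has dimension $k_j$ almost surely. At level $M_j$, use the weight $\Omega_{M_j}[P_j]/(j_0k_j)$. Thus low frequencies select the directions in which high frequencies are examined.

*System B2.* Use the single level $K$ and the weight

$$\Omega^*=I-D\{D^\top D-(m-\gamma)I\}^{-1}D^\top,\qquad D=D_{2,K},\quad\gamma=\sqrt{mKL}.$$

This is the residual matrix of a ridge regression with a negative penalty. The penalty offsets the regularization produced by high-dimensional noise, an effect described by Kobak, Lomond and Sanchez [15].

The estimator $\widehat H$ is given by (3). In Case B we use System B1 if its statistic $T$ is at least $c_*$, and System B2 otherwise.

## 3. The behavior of the weighted energy levels

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. In the upper bound, the constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O_P$ depend only on $\kappa$ and $\mathcal H$. In the lower bound they depend only on $\kappa$ and $H_0$. For matrices, $\lesssim$ and $\asymp$ refer to the order $\preceq$. The abbreviation "w.h.p." means with probability at least $1-Cn^{-c}$. We always take $n$ large enough.

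### 3.1. Upper bound

We work in the setting of Theorem 1. Put $\|\Omega\|_M=\|\mathcal C_M^{1/2}\Omega\,\mathcal C_M^{1/2}\|_F$.

**Proposition 2** (*Scaling property*). *For a system of weights, let*

$$S=\sum_M\alpha_M\operatorname{tr}(\Omega_M\Sigma),\qquad V^2=\sum_MM^{-1}\|\Omega_M\|_M^2.$$

*Then, for all $x>0$,*

$$\mathbb P\big[|T-S|+|T'-2^{-2H-1}S|>xV\big]\le C/x.$$

**Proposition 3** (*Whitening*). *Let $P$ be computed from the first window and have $k\le M/288$ orthonormal columns. With $\Sigma'=\alpha_MP^\top\Sigma P$, we have w.h.p.*

$$\|\Omega_M[P]\|_M^2\lesssim k,\qquad\alpha_M\operatorname{tr}(\Omega_M[P]\Sigma)\gtrsim\operatorname{tr}\{\Sigma'(I+\Sigma')^{-1}\}.$$

In the next two propositions we are in Case B, and $H'\in\mathcal H$ is deterministic with $|H'-H|\le2/\log n$. The definitions give

$$\alpha_N\asymp1,\qquad m\alpha_K^2\asymp KL,\qquad\gamma\asymp m\alpha_K,\qquad j_0\asymp L.\tag{4}$$

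Moreover $1/L$, $K/m$ and $L2^{-j_0}$ are as small as we wish if $C_0$ is large. The implied constants in (4) and in Propositions 4 and 5 do not depend on $C_0$. All the levels are admissible, because

$$N\le\lambda_j\le M_j\le K^2/N\le n^{(8H'+3)/(8H'^2+10H'+3)}.$$

Let $\theta_1,\dots,\theta_m$ be the eigenvalues of $\Sigma$, and put

$$q=\sum_i\min(\theta_i,m/K)^2.$$

**Proposition 4** (*Removal of the strong factors*). *If $C_0$ is large enough, then $\operatorname{tr}(\Omega^*\Sigma)\ge\kappa m/2$ w.h.p., and $\|\Omega^*\|_K^2=O_P(m+\alpha_K^2q)$.*

**Proposition 5** (*Use of the remaining factors*). *If $C_0$ is large enough and $q\ge m^2/(KL)$, then w.h.p. $\alpha_{M_j}P_j^\top\Sigma P_j\succeq cI$ for all $j_0<j\le2j_0$.*

### 3.2. Lower bound

**Proposition 6** (*Distance in total variation*). *Let $H_0\in(0,1)$. In either model, one can attach to every $H$ with $|H-H_0|\le v(H_0)$ a prior on $(\mu,\Sigma)$ with two properties. The prior probability of $\{\Sigma\in\mathcal S\}$ tends to one uniformly in $H$, and the resulting laws $\overline{\mathbb P}_H$ of the data satisfy*

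$$\|\overline{\mathbb P}_H-\overline{\mathbb P}_{H_0}\|_{TV}\le C\,|H-H_0|/v(H_0)+1/n.$$

## 4. Proof of Proposition 2

### 4.1. Decomposition of the coefficients

Represent $W^H$ as the Mandelbrot–Van Ness moving average of a two-sided Brownian motion $w$, independent of the $\varepsilon^i_l$. Let $\mathcal F_a$ be generated by $w$ up to time $a/4$ and by the $\varepsilon^i_l$ with $l/n\le a/4$. Then $D_{a,M}$ is $\mathcal F_a$-measurable.

**Lemma 1.** *Fix a window $a$. At each level we can write*

$$D_{a,M}=\sqrt{\alpha_M}\,\Sigma^{1/2}G+E+R$$

*with the following properties.*

(i) *$G$ and $R$ are functions of $w$, and $E$ is linear in the centered $\varepsilon^i_l$. The pairs $(G,E)$ of all levels are jointly independent of $\mathcal F_{a-1}$.*

(ii) *The entries of $E$ are i.i.d., centered, log-concave and of variance one. Entries of different levels are uncorrelated.*

(iii) *The rows of $G$ have covariance $\Gamma\asymp I$, with $\Gamma_{bb}=1+O(M^{-6})$. Concatenated over all levels, they are i.i.d. centered Gaussian vectors with covariance $\lesssim I$.*

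(iv) *$\mathbb E\|R\|_F^2\lesssim n^{-c}$. In particular $\|R\|\le1$ w.h.p.*

**Proof.** Let $\bar X$ be the mean of $X^i$ over a sampling interval. In model (1), the logarithm of the integral in (2) is $-\log n+\bar X+\rho$, where

$$0\le\rho\le n\int\{e^{X^i_t-\bar X}-1-(X^i_t-\bar X)\}\,\mathrm dt.$$

Hence $\mathbb E\rho^2\lesssim n^{-4H}$. In the stepwise model $\rho=0$. Since $\psi_{M,b}$ is constant on sampling intervals, the step function $\bar X$ has the same coefficients as $X^i$.

On the window, split $W^H$ into the part driven by the increments of $w$ after time $(a-1)/4$ and the part driven by the earlier ones. The first part defines $G$. The second has a fourth derivative bounded in $L^2(\mathbb P)$, because the window starts $1/8$ later. By the vanishing moments of $\psi$, its coefficients have variance $\lesssim nM^{-9}\lesssim\alpha_MM^{-6}$. We put these coefficients, multiplied by $\Sigma^{1/2}$, into $R$, together with those of $\rho$. Then

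$$\mathbb E\|R\|_F^2\lesssim mn(n^{-4H}+M^{-8})\le n^{2-4H}+n^{-2/3},$$

and the first term is absent in the stepwise model. This proves (iv). Properties (i) and (ii) follow from the construction and the orthonormality of the $\psi_{M,b}$.

The two parts of $W^H$ are independent. It therefore suffices to prove the matrix bounds in (iii) for the normalized coefficients of a whole fractional Brownian motion $W$. Put $\|f\|_{-s}^2=\int|\hat f(\xi)|^2|\xi|^{-2s}\mathrm d\xi$. If $\int f=0$, the variance of $\int fW$ is a constant times $\|f\|^2_{-H-1/2}$.

Let $f_M=\sum_bu_{M,b}\psi_{M,b}$. We have $\|f_M\|_{-s}\lesssim M^{-s}|u_M|$ for $s=0$. The same holds for $s=2$, since the second primitives of the $\psi_{M,b}$ have disjoint supports. Hölder's inequality extends the bound to $0\le s\le2$. Thus, for $M\le M'$,

$$\Big|\operatorname{Cov}\Big(\int f_MW,\int f_{M'}W\Big)\Big|\lesssim\|f_M\|_{-H}\|f_{M'}\|_{-H-1}\lesssim(MM')^{-H-1/2}\sqrt{M/M'}\,|u_M||u_{M'}|.$$

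After normalization, summing over dyadic levels gives the upper bound.

At a fixed level, the normalized coefficients form a stationary sequence. Its spectral density is a constant times

$$\sum_j|\hat\psi(\xi+2\pi j)|^2|\xi+2\pi j|^{-2H-1},\qquad|\xi|\le\pi.$$

This is bounded below, because $\sum_j|\hat\psi(\xi+2\pi j)|^2=1$ and $|\hat\psi(\xi)|\lesssim1/|\xi|$. □

### 4.2. Proof of Proposition 2

We use two elementary facts. First, if $\xi$ has independent standardized coordinates with bounded fourth moments, then $\operatorname{Var}(\xi^\top A\xi)\lesssim\|A\|_F^2$. Second, $\|\mathcal C^{1/2}\Omega\,\mathcal C^{1/2}\|_F$ is nondecreasing in $\mathcal C\succeq0$.

Write each column of $D_{3,M}$ as $d=d^\circ+r$, where $r$ is a column of $R$. Define $T^\circ$ like $T$, with $d^\circ$ in place of $d$. Given $\mathcal F_2$, it is a quadratic form in independent variables, plus a constant. By Lemma 1, the joint covariance of all the $d^\circ$ is at most a constant times the block diagonal matrix with blocks $\mathcal C_M$. Hence

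$$\operatorname{Var}(T^\circ\mid\mathcal F_2)\lesssim V^2.$$

Since $\alpha_M|\operatorname{tr}(\Omega_M\Sigma)|\le\sqrt m\|\Omega_M\|_M$ and $m\le M^3$, we also have

$$|\mathbb E[T^\circ\mid\mathcal F_2]-S|\lesssim\sum_MM^{-6}\sqrt m\,\|\Omega_M\|_M\lesssim V.$$

Next,

$$|d^\top\Omega_Md-d^{\circ\top}\Omega_Md^\circ|\le2|\Omega_Md^\circ||r|+\|\Omega_M\|_M|r|^2,$$

and $\mathbb E[|\Omega_Md^\circ|^2\mid\mathcal F_2]\le\|\Omega_M\|_M^2$. By Lemma 1(iv) and the Cauchy–Schwarz inequality, level $M$ contributes to $|T-T^\circ|$ at most $M^{-1/2}\|\Omega_M\|_M\le V$ times a variable of mean $O(n^{-c})$. There are $O(\log n)$ levels, so Markov's inequality gives the claim for $T$.

The proof for $T'$ is the same, because $\alpha_{2M}=2^{-2H-1}\alpha_M$ and $\mathcal C_{2M}\preceq\mathcal C_M$. □

## 5. Proofs of Propositions 3–5

### 5.1. Two facts on random matrices

Let $k\le p$ be integers.

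**(G)** Let $B$ be deterministic and let $G_0$ be a standard Gaussian matrix with $k$ columns. With probability at least $1-2e^{-p/2}$, every unit vector $u$ satisfies

$$\big|\,|BG_0u|-\|B\|_F\big|\le3\sqrt p\,\|B\|.$$

This is Gordon's inequality [11] combined with Gaussian concentration.

**(A)** Let $\xi_1,\dots,\xi_h$ be independent centered log-concave vectors in $\mathbb R^k$ with identity covariance, where $p\le h\le e^{\sqrt p}$. With probability at least $1-Ce^{-c\sqrt p}$,

$$\Big\|\sum_b\xi_b\xi_b^\top-hI\Big\|\le C\sqrt{hp}.$$

This is the theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [2] for $k=p$. For $k<p$, add independent coordinates.

In every application, $p\gtrsim n^{1/3}$. We write the matrix of Lemma 1 as $G=G_0\Gamma^{1/2}$.

### 5.2. Proof of Proposition 3

Condition on $\mathcal F_1$, and put $h=M/8$. The matrix $Z=\sqrt{\alpha_M}P^\top\Sigma^{1/2}G$ has the law of $\Sigma'^{1/2}G'\Gamma^{1/2}$, where $G'$ is a standard Gaussian $k\times h$ matrix. By (G) with $p=\lfloor h/36\rfloor$, we have $ZZ^\top\asymp h\Sigma'$ w.h.p. By (A) and Lemma 1(iv), $\|P^\top(E+R)\|^2\lesssim h$ w.h.p. Consequently,

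$$I+h^{-1}P^\top D_{2,M}D_{2,M}^\top P\asymp I+\Sigma'=P^\top\mathcal C_MP.$$

Both assertions follow. □

### 5.3. Proof of Proposition 4

Put $k=K/8$ and $\alpha=\alpha_K$. Write $D=Z+E$, where $Z=\sqrt\alpha\,\Sigma^{1/2}G+R$ is independent of $E$. Let $\Pi$ be the orthogonal projector on the range of $Z$, and set

$$\Pi^\perp=I-\Pi,\qquad\Omega_0=(I+ZZ^\top/\gamma)^{-1},\qquad\Xi=\frac8\gamma\Pi^\perp EE^\top\Pi^\perp.$$

*Step 1: two matrix inequalities.* Apply (A) to the rows of $E$, and then to the columns of $\Pi E$ given $Z$. We get $\|E^\top E-mI\|\lesssim\sqrt{mK}$ and $\|\Pi E\|^2\lesssim K$ w.h.p. For large $C_0$, this implies

$$\|E^\top E-mI\|\le\gamma/4,\qquad\|\Pi E\|^2\le\gamma/8.$$

For $y\in\mathbb R^m$ and $u\in\mathbb R^k$, put $z=y-Zu$ and

$$f_y(u)=|y-Du|^2-(m-\gamma)|u|^2=|z|^2-2z^\top Eu+u^\top(E^\top E-mI)u+\gamma|u|^2.$$

Since $\Pi^\perp z=\Pi^\perp y$,

$$2|z^\top Eu|\le\frac\gamma4|u|^2+\frac4\gamma|E^\top z|^2\le\frac\gamma4|u|^2+y^\top\Xi y+|\Pi z|^2.$$

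Therefore

$$|\Pi^\perp y|^2-y^\top\Xi y+\frac\gamma2|u|^2\le f_y(u)\le2(|y-Zu|^2+\gamma|u|^2)+y^\top\Xi y.$$

The choice $y=0$ shows that $D^\top D-(m-\gamma)I$ is positive definite. Hence $\min_uf_y(u)=y^\top\Omega^*y$, and minimizing over $u$ gives

$$\Pi^\perp-\Xi\preceq\Omega^*\preceq2\Omega_0+\Xi.\tag{5}$$

*Step 2: the trace.* Given $Z$, the variable $(\gamma/8)\operatorname{tr}(\Xi\Sigma)$ is a sum of $k$ independent terms, each of mean at most $m$ and variance $\lesssim m^2$. It is thus at most $2km$ w.h.p. By (5), for large $C_0$,

$$\operatorname{tr}(\Omega^*\Sigma)\ge\kappa(m-k)-16km/\gamma\ge\kappa m/2.$$

*Step 3: the norm of $\Omega_0$.* We split the spectrum as in the analysis of randomized range finders [12]. Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ retains the $\lfloor k/36\rfloor$ largest eigenvalues. Since $\operatorname{tr}\Sigma\le m$, we have $\|\Sigma_2\|\lesssim m/K$. By (G), w.h.p. and for all $y$,

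$$|G_0^\top\Sigma_1^{1/2}y|\ge\tfrac12\sqrt k\,|\Sigma_1^{1/2}y|,\qquad\|\Sigma_2^{1/2}G_0\|\lesssim\sqrt m.$$

It follows that $K\Sigma\lesssim\Sigma^{1/2}GG^\top\Sigma^{1/2}+mI$. Using $\gamma\asymp m\alpha$ and $\|R\|\le1$, we obtain $I+K\Sigma/m\lesssim\Omega_0^{-1}$.

If $-B\preceq A\preceq B$, then $\operatorname{tr}\{(B-A)(B+A)\}\ge0$, that is, $\|A\|_F\le\|B\|_F$. The same implication therefore holds for $\|\cdot\|_K$. Since $\Pi^\perp\preceq\Omega_0$, this gives

$$\|\Pi^\perp\|_K^2\le\|\Omega_0\|_K^2\lesssim\sum_i\Big(\frac{1+\alpha\theta_i}{1+K\theta_i/m}\Big)^2\lesssim m+\alpha^2q.\tag{6}$$

*Step 4: the norm of $\Xi$.* Let $B=\Pi^\perp\mathcal C_K\Pi^\perp$. Then $\operatorname{tr}B\lesssim m$ and $\|B\|_F=\|\Pi^\perp\|_K$. Separating the diagonal and off-diagonal entries of $E^\top BE$, we find

$$\mathbb E[\|\Xi\|_K^2\mid Z]=\frac{64}{\gamma^2}\mathbb E[\|E^\top BE\|_F^2\mid Z]\lesssim\frac{km^2+k^2\|B\|_F^2}{\gamma^2}\lesssim m+\|\Pi^\perp\|_K^2.$$

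By (5), $\|\Omega^*\|_K\le2\|\Omega_0\|_K+\|\Xi\|_K$. We conclude with (6). □

### 5.4. Proof of Proposition 5

Fix $j$, drop it from the notation, and put $D=D_{1,\lambda}$. Let $\Sigma_c$ be obtained from $\Sigma$ by truncating the eigenvalues at $m/K$, so that $\|\Sigma_c\|_F^2=q$. The matrix $B=\Sigma_c\Sigma^{-1/2}$ satisfies $B^2\preceq\Sigma_c\preceq\Sigma$.

Let $\Pi'$ be the projector on the orthogonal complement of the range of $BE$. It is independent of $G$. When $\|R\|\le1$,

$$|\Sigma^{1/2}Du|\ge|\Pi'BDu|\ge\sqrt{\alpha_\lambda}\,|\Pi'\Sigma_cGu|-\sqrt{m/K}\,|u|.$$

We have $\|\Pi'\Sigma_c\|_F^2\ge q-k(m/K)^2$, and by assumption $k(m/K)^2\le L2^{-j_0}q$. For large $C_0$, (G) thus gives $|\Pi'\Sigma_cGu|\gtrsim\sqrt q\,|u|$ for all $u$, w.h.p. By (4), $\alpha_\lambda q\ge\alpha_Kq\gtrsim m$, so the term $\sqrt{m/K}$ is negligible. Hence

$$|\Sigma^{1/2}Du|^2\gtrsim\alpha_\lambda q\,|u|^2.\tag{7}$$

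Let $\Pi_1$ be the spectral projector of $\Sigma$ on the eigenvalues above $m/K$. Then $|\Pi_1Du|^2\le(K/m)|\Sigma^{1/2}Du|^2$. By (G), (A) and $\alpha_\lambda\lesssim1$, we have $\|(I-\Pi_1)D\|^2\lesssim m$ w.h.p. Together with (7), this yields

$$|Du|^2\lesssim\Big(\frac Km+\frac m{\alpha_\lambda q}\Big)|\Sigma^{1/2}Du|^2\lesssim\frac{KL}{m\alpha_\lambda}|\Sigma^{1/2}Du|^2.$$

Since $\lambda M=K^2$, we have $\alpha_\lambda\alpha_M=\alpha_K^2$. Therefore

$$\alpha_MP^\top\Sigma P\gtrsim\frac{m\alpha_K^2}{KL}I\asymp I.$$

A union bound over $j$ ends the proof. □

## 6. Proof of Theorem 1

By Proposition 2, the estimator (3) has error $O_P(\epsilon)$ whenever $V/|S|=O_P(\epsilon)$ and $\epsilon\to0$.

For the pilot, $\alpha_M\gtrsim1$, $S=\alpha_M\Sigma_{11}$ and $V=M^{-1/2}(1+S)$. Its error is thus $O_P(n^{-1/6})$. With probability tending to one, $H'$ is then one of the at most five grid points within $2/\log n$ of $H$. By a union bound, it suffices to treat each of them as deterministic. For each, $v(H')\asymp v(H)$.

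Fix $C_0$ large enough for Propositions 4 and 5, and so that $k_j\le M_j/288$.

In Case A, Proposition 3 and $\Sigma\succeq\kappa I$ give $S\gtrsim k$ and $V^2\lesssim k/N$ w.h.p., where $k\asymp\min(m,N)$. Hence $V/S\lesssim v(H)$.

In Case B, Proposition 3 shows that System B1 satisfies w.h.p.

$$V^2\lesssim\sum_{j_0<j\le2j_0}\frac1{j_0^2k_jM_j}=\frac8{j_0K^2}\asymp v(H)^2.$$

Thus $T'-2^{-2H-1}T=O_P(v(H))$. On the event $\{T\ge c_*\}$, System B1 therefore has error $O_P(v(H))$, whatever the value of $q$. It remains to treat the complementary event.

If $q\ge m^2/(KL)$, Propositions 3 and 5 show that $S$ is w.h.p. at least a positive constant, which we call $2c_*$. Then $\mathbb P[T<c_*]\to0$.

If $q<m^2/(KL)$, then $\alpha_K^2q\lesssim m$ by (4). By Proposition 4, System B2 satisfies

$$\frac V{|S|}=O_P\Big(\frac{\sqrt{m/K}}{m\alpha_K}\Big)=O_P\Big(\frac1{K\sqrt L}\Big).$$

All the bounds are uniform in $(H,\mu,\Sigma)$. □

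## 7. Proof of Theorem 2

Assume Proposition 6. Take $H_1=H_0+c_1v(H_0)$, with $c_1\le1$ so small that the total variation distance is at most $1/4$. For any estimator $F$, the two probabilities $\overline{\mathbb P}_{H_a}[|F-H_a|\ge c_1v(H_0)/2]$, $a=0,1$, have sum at least $3/4$. The priors put mass $o(1)$ outside $\mathcal S$, and $v(H_1)\asymp v(H_0)$. Theorem 2 follows.

We now prove Proposition 6. The matrix notation of Sections 4 and 5 is no longer in use.

### 7.1. The priors

Let $e_1(t)=t$, $e_{2k}(t)=\sin k\pi t$ and $e_{2k+1}(t)=\cos k\pi t$. These functions are bounded by one on $[0,1]$, and $\|\sum_ju_je_j\|_{L^2[0,1]}\lesssim|u|$. The next lemma is proved in the Appendix.

**Lemma 2.** *There are smooth positive functions $w_j$ with*

$$w_j(H)\asymp j^{-2H-1},\qquad\partial_H\log w_j(H)=-2\log j+O(1),$$

*locally uniformly in $H\in(0,1)$, such that the following holds. If the $\xi_j$ are independent standard Gaussian variables, then $\sum_j\sqrt{w_j(H)}\,\xi_j\{e_j(t)-e_j(0)\}$ is a fractional Brownian motion on $[0,1]$.*

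Suppose first that $m\ge N$. The other case is treated at the end of Section 7.4. Evaluate $N,L,K$ at $H_0$, round $N$ and $K$ up to integers, and put $r=\lceil2KL\rceil$. Then $N\le K\le n$.

Choose $\kappa_1>\kappa$ and $\eta>0$ with $\kappa_1+3\eta<1$. Let $A$ be a standard Gaussian $m\times2r$ matrix, and take

$$\Sigma=K^{2(H-H_0)}\Big(\kappa_1I+\frac1rA\Lambda A^\top\Big),\qquad\Lambda=\eta\operatorname{diag}(I_r,2I_r).$$

Since $|H-H_0|\log n\to0$ and $r\ge n^{1/3}$, chi-square concentration shows that $\Sigma\in\mathcal S$ with probability tending to one.

Put $s_j=K^{2(H-H_0)}w_j(H)$. By Lemma 2, we can realize $X$ as $\mu+\widetilde X-\widetilde X_0$, where

$$\widetilde X^i=\sum_jx^i_je_j,\qquad x^i_j=\sqrt{s_j}\big\{\sqrt{\kappa_1}\,\zeta^i_j+r^{-1/2}(A\Lambda^{1/2}G_j)_i\big\}.$$

Here the $\zeta^i_j\in\mathbb R$ and $G_j\in\mathbb R^{2r}$ are standard Gaussian, independent of each other and of $A$.

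We give $\mu$ an independent Gaussian prior, with variance so large that deleting the shift $-\widetilde X_0$ changes the law of $X$ by at most $1/(2n)$ in total variation. Adding $\mu$ to $\widetilde X$ only adds $\mu$ to $U$, and the signs of the returns are independent of $U$. It therefore suffices to compare the laws of $U$ when $X=\widetilde X$.

We truncate the series after $J\ge K$ terms and prove a bound independent of $J$. This is enough, because the series converges uniformly almost surely by the Itô–Nisio theorem, and total variation is lower semicontinuous under weak convergence.

Given $G=(G_1,\dots,G_J)$, the vectors $x^i\in\mathbb R^J$ are i.i.d. centered Gaussian, with covariance

$$\mathcal C_{jk}=\sqrt{s_js_k}\,(\kappa_1\mathbb 1_{j=k}+\Theta_{jk}),\qquad\Theta=G^\top\Lambda G/r.$$

Let $F(\mathcal C,u)$ be the corresponding density of the $mn$ variables in (2). Their unconditional density is $p_H(u)=\mathbb EF(\mathcal C,u)$. We shall prove that

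$$\int|\partial_Hp_H(u)|\,\mathrm du\lesssim1/v(H_0).\tag{8}$$

Integrating over $H$ then gives Proposition 6.

### 7.2. The effect of a change of covariance

Put $\tau_j=s_j$ for $j\le N$ and $\tau_j=1/n$ for $j>N$. We write $\mathrm dF[\Delta]$ for the derivative of $F$ with respect to $\mathcal C$ in the direction $\Delta$.

**Lemma 3.** *Let $\Delta$ be a symmetric matrix depending on $G$, and put $\Delta^+(s,t)=\sum_{j,k>N}\Delta_{jk}e_j(s)e_k(t)$. Then*

$$\mathbb E\int|\mathrm dF[\Delta]|\,\mathrm du\lesssim\sqrt{m\,\mathcal I(\Delta)},\qquad\mathcal I(\Delta)=\sum_{j,k}\frac{\mathbb E\Delta_{jk}^2}{\tau_j\tau_k}+n\sup_t\mathbb E\Delta^+(t,t)^2.$$

**Proof.** Let $\Psi_l(x)=\log\int_{(l-1)/n}^{l/n}\exp(\sum_jx_je_j)$. Let $\nu_l$ be the probability on this interval with density proportional to the integrand. Then

$$\partial_j\Psi_l=\nu_l(e_j),\qquad\partial_j\partial_k\Psi_l=\nu_l(e_je_k)-\nu_l(e_j)\nu_l(e_k).$$

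With $f=\prod_{i,l}\varphi(u^i_l-\Psi_l(x^i))$, we have $F=\mathbb E[f\mid G]$ and

$$\mathrm dF[\Delta]=\tfrac12\sum_i\sum_{j,k}\Delta_{jk}\,\mathbb E[\partial_{x^i_j}\partial_{x^i_k}f\mid G].$$

Integrate by parts in $\zeta$ each derivative whose index is at most $N$, and compute the other derivatives explicitly. After the change of variables $\varepsilon^i_l=u^i_l-\Psi_l(x^i)$, the quantity to be bounded is at most $\mathbb E|\sum_i(Z_1^i+Z_2^i+Z_3^i)|$. Omitting the index $i$,

$$Z_1=\frac1{2\kappa_1}\sum_{j,k\le N}\frac{\Delta_{jk}}{\sqrt{s_js_k}}(\zeta_j\zeta_k-\mathbb 1_{j=k}),$$

$$Z_2=-\sum_l\chi_l\,\nu_l(h),\qquad h=\sum_{j\le N<k}\frac{\Delta_{jk}\zeta_j}{\sqrt{\kappa_1s_j}}\,e_k,$$

$$Z_3=\frac12\sum_{l,l'}\chi_{ll'}(\nu_l\otimes\nu_{l'})(\Delta^+)-\frac12\sum_l\chi_l\Big\{\int\Delta^+(t,t)\nu_l(\mathrm dt)-(\nu_l\otimes\nu_l)(\Delta^+)\Big\}.$$

Here $\chi_l=(\varphi'/\varphi)(\varepsilon_l)$, $\chi_{ll}=(\varphi''/\varphi)(\varepsilon_l)$, and $\chi_{ll'}=\chi_l\chi_{l'}$ for $l\ne l'$. These variables are centered and square integrable. In the stepwise model $\Psi_l$ is affine, $\nu_l$ is uniform, and the last sum is absent.

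Conditioning on $G$ gives

$$\mathbb E\Big(\sum_iZ^i_1\Big)^2\lesssim m\sum_{j,k\le N}\frac{\mathbb E\Delta_{jk}^2}{s_js_k}.$$

Let $\log\omega$ be the largest oscillation of any $\widetilde X^i$ on a sampling interval. Every $\nu_l$ has density at most $n\omega$. Given $(A,G,\zeta)$, orthogonality and Jensen's inequality bound the second moment of $\sum_i(Z_2^i+Z_3^i)$ by a constant times

$$\omega^2\Big\{n\sum_i\|h^i\|_{L^2}^2+mn^2\|\Delta^+\|_{L^2}^2+mn\int_0^1\Delta^+(t,t)^2\,\mathrm dt\Big\}.$$

The expression in braces has mean $\lesssim m\mathcal I(\Delta)$. By the Cauchy–Schwarz inequality, it remains to check that $\mathbb E\omega^2\lesssim1$.

Given $A$, the process $\widetilde X^i$ is Gaussian, with increments of variance at most $\Sigma_{ii}|t-s|^{2H}$. Its Hölder seminorm $[\widetilde X^i]$ of order $H/2$ is therefore $\Sigma_{ii}^{1/2}$ times a variable with uniformly Gaussian conditional tails. Since $\Sigma_{ii}$ has uniformly exponential tails, $\mathbb E\exp(c[\widetilde X^i])\le C$. Jensen's inequality gives $\mathbb E\omega^2\le(Cm)^{2n^{-H/2}/c}\lesssim1$. □

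### 7.3. Moving the factors

We have $\partial_H\mathcal C_{jk}=\sqrt{s_js_k}\,\Upsilon_{jk}$, where

$$\Upsilon_{jk}=g_{jk}(\kappa_1\mathbb 1_{j=k}+\Theta_{jk}),\qquad g_{jk}=\tfrac12\partial_H\log(s_js_k)=\log\frac{K^2}{jk}+O(1).$$

For a vector field $G\mapsto\dot G$, a dot denotes differentiation along the field. Put

$$\delta=\langle\dot G,G\rangle-\operatorname{div}\dot G,\qquad\Delta_{jk}=\sqrt{s_js_k}\,(\Upsilon_{jk}-\dot\Theta_{jk}).$$

For fields in the Gaussian Sobolev space $W^{1,2}$, the operator $\delta$ is adjoint to the gradient, and

$$\mathbb E\delta^2\le\mathbb E\|\dot G\|_F^2+\mathbb E\|\nabla\dot G\|_F^2;\tag{9}$$

see [18, Section 1.3]. Since $\partial_H\mathcal C=\dot{\mathcal C}+\Delta$, we get $\partial_Hp_H=\mathbb E[\delta F]+\mathbb E\,\mathrm dF[\Delta]$. By Lemma 3,

$$\int|\partial_Hp_H|\lesssim(\mathbb E\delta^2)^{1/2}+\sqrt{m\,\mathcal I(\Delta)}.\tag{10}$$

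Write $\bar\jmath=\max(j,N)$, and define $\bar k$ likewise. The following construction is the main step.

**Lemma 4.** *There is a field in $W^{1,2}$ such that:*

(i) *$\mathbb E\delta^2\lesssim K^2L$;*

(ii) *$\Delta_{jk}=0$ whenever $\bar\jmath\,\bar k\le K^2$;*

(iii) *$\mathbb E\Delta_{jk}^2\lesssim s_js_k\{1+\log^2(jk/K^2)\}(r^{-1}+\mathbb 1_{j=k})$ for all $j,k$;*

(iv) *the variables $\Delta_{jk}$, $j<k$, are orthogonal in $L^2$.*

**Proof.** *The first $K$ columns.* Let $G_0=(G_1,\dots,G_K)$, and let $G^{(1)},G^{(2)}$ be its upper and lower $r\times K$ blocks. Put $S_a=G^{(a)\top}G^{(a)}/r$. An index $0$ on $\Theta$ or $\Upsilon$ denotes the upper left $K\times K$ block. Thus $\Theta_0=\eta(S_1+2S_2)$. Define

$$\dot G^{(a)}=\tfrac12c_aG^{(a)}S_a^{-1}\Upsilon_0,\qquad c_1=\frac2\eta,\quad c_2=-\frac1{2\eta}.$$

Then $\dot S_a=c_a\Upsilon_0$, so that

$$\dot\Theta_0=\Upsilon_0,\qquad\dot S_1+4\dot S_2=0.\tag{11}$$

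*The other columns.* Put $B=\Lambda G_0$ and $B^\dagger=(B^\top B)^{-1}B^\top$. Since $B^\top B=r\eta^2(S_1+4S_2)$, the second identity in (11) says that $B^\top\dot B$ is antisymmetric. This is the purpose of the two strengths in $\Lambda$. It follows that

$$O=\dot BB^\dagger-(\dot BB^\dagger)^\top-B^{\dagger\top}(B^\top\dot B)B^\dagger$$

is antisymmetric and satisfies $OB=\dot B$. For $k>K$, set

$$\dot G_k=O_kG_k,\qquad O_k=O+B^{\dagger\top}D_kB^\top,\qquad D_k=\operatorname{diag}\big(g_{jk}\mathbb 1_{\bar\jmath k\le K^2}\big)_{j\le K}.$$

The vector $(\Theta_{jk})_{j\le K}$ equals $B^\top G_k/r$. Because $B^\top O=-\dot B^\top$, its derivative is $D_kB^\top G_k/r$. Hence

$$\Delta_{jk}=\sqrt{s_js_k}\,g_{jk}\Theta_{jk}\mathbb 1_{\bar\jmath k>K^2}\qquad(j\le K<k).\tag{12}$$

Together with (11), this proves (ii).

*The divergence.* As $r\ge2K$, the least singular value of $G^{(a)}$ is below $x\sqrt r$ with probability at most $(2ex)^{r-K+1}$; see [12, Proposition A.3]. By this bound and (G), $\|S_a\|$ and $\|S_a^{-1}\|$ have bounded moments of any fixed order. We write $\varpi$ for any function of $G_0$ with this property.

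Put $D=\operatorname{diag}(g_{jj})_{j\le K}$, so that $\Upsilon_0=\kappa_1D+(D\Theta_0+\Theta_0D)/2$. The inequality $\sum_{j\le y}\{1+\log^2(y/j)\}\lesssim y$ gives

$$\|D\|_F^2\lesssim K,\qquad\|D_k\|_F^2\lesssim\frac{K^2}k\mathbb 1_{k\le K^2/N}.$$

Consequently,

$$\|\dot G_0\|_F^2\le\varpi rK,\qquad\|O_k-O\|_F^2\le\varpi\|D_k\|_F^2,\qquad\|O_k\|_F^2\le\varpi K.\tag{13}$$

To bound $\nabla\dot G_0$, view $\dot G_0/\sqrt r$ as a function of $G_0/\sqrt r$. By the product rule, its differential is a sum of a bounded number of maps $Z\mapsto A_1ZA_2$ or $Z\mapsto A_1Z^\top A_2$, where $Z$ is a block of the increment. Each such map has Frobenius norm $\|A_1\|_F\|A_2\|_F$. One factor contains $D$ and has Frobenius norm at most $\varpi\sqrt K$. The other has operator norm at most $\varpi$ and rank at most $r$. Thus $\|\nabla\dot G_0\|_F^2\le\varpi rK$.

The whole field is smooth outside an algebraic set of codimension at least two. It is square integrable together with its derivative, so it belongs to $W^{1,2}$. Its divergence is

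$$\delta=\delta_0+\sum_{k>K}(G_k^\top O_kG_k-\operatorname{tr}O_k),$$

where $\delta_0$ is the divergence of $\dot G_0$ as a field in the variable $G_0$. By (9), $\mathbb E\delta_0^2\lesssim rK$. Given $G_0$, the terms of the sum are independent and centered, and the antisymmetric matrix $O$ contributes nothing to them. By (13),

$$\mathbb E\delta^2\lesssim rK+\sum_{K<k\le K^2/N}\frac{K^2}k\lesssim K^2L.$$

This is (i).

*The residual.* We have $\mathbb E\Theta_{jk}^2\lesssim r^{-1}+\mathbb 1_{j=k}$. For $j,k>K$,

$$\dot\Theta_{jk}=G_j^\top(O_j^\top\Lambda+\Lambda O_k)G_k/r.$$

By (13), its second moment is $\lesssim K/r^2\le1/r$ if $j\ne k$, and $\lesssim K/r\le1$ if $j=k$. With (12), this proves (iii).

Finally, changing the sign of a column $G_k$ with $k>K$ changes the sign of the entries $\Delta_{jk}$, $j\ne k$, and of no others. This proves (iv), except for two entries of the form (12) with the same $k$. These are orthogonal too, because $\mathbb E\Theta_{jk}\Theta_{j'k}=0$ for distinct $j,j',k$. □

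### 7.4. Proof of Proposition 6

We have $s_j/\tau_j\asymp(N/\bar\jmath)^{2H+1}$. Put $\beta=(N/K)^{4H+2}$, so that $\beta\asymp KL/m$. For $j\le K$,

$$\sum_{k>K^2/\bar\jmath}\Big(\frac{N^2}{\bar\jmath k}\Big)^{2H+1}\Big(1+\log^2\frac{jk}{K^2}\Big)\lesssim\beta\,\frac{K^2}{\bar\jmath}\Big(1+\log^2\frac{\bar\jmath}j\Big).$$

The sum of these bounds over $j\le K$ is $\lesssim\beta K^2L$. The corresponding sum over $j,k>K$ is $\lesssim\beta K^2$, and its diagonal part is $\lesssim\beta K$. By Lemma 4(ii) and (iii),

$$\sum_{j,k}\frac{\mathbb E\Delta_{jk}^2}{\tau_j\tau_k}\lesssim\beta\Big(\frac{K^2L}r+K\Big)\lesssim\beta K.$$

By Lemma 4(iv) and Minkowski's inequality,

$$n\,\mathbb E\Delta^+(t,t)^2\lesssim n\sum_{j,k>N}\mathbb E\Delta_{jk}^2+n\Big(\sum_{j>K}(\mathbb E\Delta_{jj}^2)^{1/2}\Big)^2\lesssim\frac{\beta K}n+nK^{-4H}.$$

This is also $\lesssim\beta K$, because $\beta K\asymp n^2K^{-4H-1}$ and $K\le n$. Thus $m\mathcal I(\Delta)\lesssim m\beta K\asymp K^2L$. Together with (10) and Lemma 4(i), this proves (8) for $m\ge N$.

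For $m<N$, take $\Lambda=0$, $K=N$ and $\dot G=0$. Then $\Delta=\operatorname{diag}(\kappa_1g_{jj}s_j)$, and

$$\mathcal I(\Delta)\lesssim\sum_j(N/\bar\jmath)^{4H+2}\{1+\log^2(j/N)\}+nN^{-4H}\lesssim N.$$

Hence $\int|\partial_Hp_H|\lesssim\sqrt{mN}$, which is (8). □

## Appendix

### A.1. Proof of Proposition 1

The estimator (3) is unchanged when the weight is multiplied by a scalar. We may therefore use $\Omega_M=\Sigma^{-1}$, at the level $M\in(N/2,N]$ supplied by the pilot. Then

$$S=m\alpha_M\asymp m,\qquad V^2=M^{-1}\|\alpha_MI+\Sigma^{-1}\|_F^2\lesssim m/N.$$

As in Section 6, Proposition 2 gives the rate $(mN)^{-1/2}$. For the lower bound, the last paragraph of Section 7.4 involves only multiples of $I$ and is valid for every $m\le n$. □

### A.2. Proof of Lemma 2

Expansions of this kind are due to Iglói [14] and Ndaoud [17]. We give a proof because we need the dependence on $H$.

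On $[-1,1]$, the function $|t|^{2H}-Ht^2$ has cosine coefficients $-\gamma_k$, $k\ge1$, where

$$\gamma_k=4H(k\pi)^{-2H-1}b_k,\qquad b_k=\int_0^{k\pi}u^{2H-1}\sin u\,\mathrm du+(-1)^k(k\pi)^{2H-1}.$$

Two integrations by parts give

$$b_{k+1}-b_k=(2H-1)(2-2H)\int_{k\pi}^{(k+1)\pi}u^{2H-3}\sin u\,\mathrm du.\tag{14}$$

These increments alternate in sign and decrease in modulus, so every $b_k$ lies between $b_1$ and $b_2$. Both are positive. For $H>1/2$, this is because (14) also holds for $k=0$, with $b_0=0$. For $H\le1/2$, it follows from

$$b_k=(k\pi)^{2H-1}+(1-2H)\int_0^{k\pi}u^{2H-2}(1-\cos u)\,\mathrm du.$$

By (14), the derivatives $\partial_Hb_k$ are bounded in $k$, locally uniformly in $H$.

The Fourier series thus converges absolutely, and

$$|t|^{2H}=Ht^2+\sum_{k\ge1}\gamma_k(1-\cos k\pi t),\qquad|t|\le1.$$

Take $w_1=H$ and $w_{2k}=w_{2k+1}=\gamma_k/2$. The series in the lemma then vanishes at zero and has increments of variance $|t-s|^{2H}$. □

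## References

[1] P. Abry, B.C. Boniece, G. Didier, H. Wendt, Wavelet eigenvalue regression in high dimensions, arXiv:2108.03770.

[2] R. Adamczak, A.E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, C. R. Math. Acad. Sci. Paris 349 (2011) 195–200.

[3] M. Bennedsen, A. Lunde, M.S. Pakkanen, Decoupling the short- and long-term behavior of stochastic volatility, J. Financial Econometrics 20 (2022) 961–1006.

[4] C.H. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum, G. Szymanski, Statistical inference for rough volatility: Minimax theory, Ann. Statist. 52 (2024) 1277–1306.

[5] F. Comte, E. Renault, Long memory in continuous-time stochastic volatility models, Math. Finance 8 (1998) 291–323.

[6] R. Daluiso, H. Folgar-Cameán, A. Pallavicini, C. Vázquez, Rough volatility dynamics in commodity markets, arXiv:2603.26514.

[7] R. Dugo, G. Giorgio, P. Pigato, Multivariate rough volatility, arXiv:2412.14353.

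[8] C. Franks, R. Oliveira, A. Ramachandran, M. Walter, Near optimal sample complexity for matrix and tensor normal models via geodesic convexity, arXiv:2110.07583.

[9] A. Gloter, M. Hoffmann, Stochastic volatility and fractional Brownian motion, Stochastic Process. Appl. 113 (2004) 143–172.

[10] A. Gloter, M. Hoffmann, Estimation of the Hurst parameter from discrete noisy data, Ann. Statist. 35 (2007) 1947–1974.

[11] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265–289.

[12] N. Halko, P.G. Martinsson, J.A. Tropp, Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.

[13] B. Herskovic, B. Kelly, H. Lustig, S. Van Nieuwerburgh, The common factor in idiosyncratic volatility: Quantitative asset pricing implications, J. Financial Economics 119 (2016) 249–283.

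[14] E. Iglói, A rate-optimal trigonometric series expansion of the fractional Brownian motion, Electron. J. Probab. 10 (2005) 1381–1397.

[15] D. Kobak, J. Lomond, B. Sanchez, The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization, J. Mach. Learn. Res. 21 (2020).

[16] S. Mouti, Rough volatility across assets, arXiv:2608.16749.

[17] M. Ndaoud, Harmonic analysis meets stationarity: A general framework for series expansions of special Gaussian processes, Bernoulli 29 (2023).

[18] D. Nualart, The Malliavin Calculus and Related Topics, second ed., Springer, 2006.

[19] M. Rosenbaum, Estimation of the volatility persistence in a discretely observed diffusion model, Stochastic Process. Appl. 118 (2008) 1434–1462.

[20] G. Szymanski, Optimal estimation of the rough Hurst parameter in additive noise, arXiv:2205.13035.
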